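# Beyond Query Counts in John Ellipsoid Computation: Algebraic Lower Bounds for Identifying the Optimal Face

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yu, Jiang, Gao and Han [LYJ+26] compute a $(1+\varepsilon)$-John ellipsoid of a nondegenerate symmetric polytope in $\mathbb R^d$ with $C(A)+O(d^2\log\log(1/\varepsilon))$ leverage-score queries. They ask whether the cost $C(A)$ of identifying the optimal face can be freed from condition numbers. We prove lower bounds that also charge for the computation between queries.

The hypersurface on which the ellipsoid gains a contact has algebraic degree $2^{\Theta(d^2)}$ when the number of contacts is a fixed fraction in $(0,1)$ of $\binom{d+1}2$. We deduce that condition-free identification takes $\Theta(d^2/\log d)$ rounds, if a round may apply any rational map of degree $d^{\Theta(1)}$ or extract one root of that degree. The lower bound holds for randomized algorithms that see the whole matrix and need only choose between two faces. Under the Shub–Smale $\tau$-conjecture, deterministic condition-free identification by field operations and comparisons takes $2^{\Omega(d)}$ operations. Finally, with the face and a warm start supplied, the accuracy phase is at least as hard as solving polynomially conditioned linear systems with $\Theta(d^2)$ nonzeros.

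## 1 Introduction

Consider a polytope $\{x:|a_i^\top x|\le1,\ i\in[n]\}$, where the $a_i$ are the rows of a rank-$d$ matrix $A\in\mathbb R^{n\times d}$. Its John ellipsoid, the inscribed ellipsoid of largest volume, is $\{x:x^\top(Q^\star)^{-1}x\le1\}$, where
$$Q^\star=\arg\max\{\log\det Q:\ Q\succ0,\ a_i^\top Qa_i\le1\text{ for all }i\}.$$
The dual problem is D-optimal design, and its gradient is the vector of leverage scores. The tight constraints form the *contact set* $S^\star$, which names the optimal face of the design simplex.

**The identification question.** The algorithm of [LYJ+26] first finds $S^\star$ by away-step Frank–Wolfe. It then runs Newton's method on that face, at $O(d^2)$ queries per step. The cost bound for the first phase depends on the conditioning of the instance. Open Problem 7.1 of that paper asks for a better method, ideally one whose cost is polynomial in $d$ alone.

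A query count treats everything between two queries as free. The iterations of [LYJ+26], like the multiplicative iteration of [CCLY19], do little there: they compare numbers, solve a linear system, and perhaps take a square root. We ask how far methods built from such steps can go.

**Our answer: the degree of a wall.** Slide one pair of facets inward until it touches the ellipsoid. The instances at the moment of touching form a hypersurface, which we call a *wall*. A condition-free algorithm must separate the two sides of the wall at arbitrarily small distances. It must therefore compute something that vanishes on the wall, and we show that this is expensive.

### 1.1 Our results

Put $D=\binom{d+1}2$. For the wall between $m$ and $m+1$ contacts, put
$$k=\min\{m-d,\ D-m\}.$$

**Theorem 1.1 (Wall degree; see Theorem 3.4).** *Let $k\ge18$. Every nonzero polynomial that vanishes on an open piece of the wall has degree at least $2^{k/216}$. Some such polynomial has degree $2^{O(d^2)}$.*

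An *algorithm of order $\Delta$* reads $A$ and works in rounds (Definition 2.3). Each round applies a rational map of degree at most $\Delta$, with any number of outputs, or extracts one root of a polynomial of degree at most $\Delta$. Branching on signs is free.

**Theorem 1.2 (Rounds; informal, see Theorem 4.2).** *A randomized algorithm of order $\Delta$ that identifies $S^\star$ on all nondegenerate instances near a generic point of the wall needs at least $k/(432\log_2(\Delta+1))-1$ rounds, for $k\ge18$. Conversely, $O(1+d^2/\log\Delta)$ rounds suffice for all instances.*

With $m=\lfloor D/2\rfloor$ and $\Delta=d^{\Theta(1)}$, both bounds are $\Theta(d^2/\log d)$. The lower bound survives exact Hessians and an arbitrarily good warm start. The matching algorithm does an enormous amount of work per round, so we next count individual operations.

**Theorem 1.3 (Operations; see Theorem 5.2).** *Assume the $\tau$-conjecture. Suppose a deterministic algorithm uses the constants $0,1$ and at most $T(d)$ operations $+,-,\times,\div,<$, and identifies $S^\star$ for every nondegenerate rational matrix with at most $2d$ rows. Then $T(d)=2^{\Omega(d)}$.*

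Under that conjecture, identification therefore has no strongly polynomial algorithm. Our last result concerns the second phase.

**Theorem 1.4 (Accuracy; informal, see Theorem 6.2).** *A polynomially conditioned linear system with $N$ nonzeros reduces to the accuracy phase of a nondegenerate, polynomially conditioned instance in dimension $d=O(\sqrt N)$. The face and a valid warm start are supplied. The reduction uses $O(d^\omega)$ expected arithmetic operations, including square roots.*

| Task | Resource | Upper bound | Lower bound (this work) |
|---|---|---|---|
| Condition-free identification | rounds of order $d^{\Theta(1)}$ | $O(d^2/\log d)$, this work | $\Omega(d^2/\log d)$, unconditional |
| Condition-free identification | deterministic $+,-,\times,\div,<$ | — | $2^{\Omega(d)}$ under the $\tau$-conjecture |
| Accuracy phase, $O(d^2)$ sparse rows | arithmetic, up to polylogarithms | $d^{2\omega}$, [LYJ+26] with fast inversion | $d^{4-o(1)}$ unless sparse linear systems are truly subquadratic |

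**Discussion of the results.** Three restrictions matter.

- The theorems do not bound the queries of an algorithm with unlimited free computation.
- The hard instances in Theorems 1.2 and 1.3 approach a wall. They address the condition-free form of the open problem, and they leave room for polylogarithmic dependence on conditioning.
- Roots are charged one per round in Theorem 1.2 and are excluded from Theorem 1.3.

### 1.2 Technical overview

**Complex solutions count (Section 3).** The optimality equations have one positive definite solution and many others. We show that all solutions lie in a single connected complex family. A polynomial that vanishes on a small real piece of the wall must then vanish at the touching position of every solution.

**Quadratically many binary choices (Section 3).** A direct sum of small instances gives only $2^{O(d)}$ solutions. We instead expand $\log\det$ around an indefinite matrix, where its cubic term is the matrix multiplication tensor. Strassen's degeneration [Str87] splits this tensor into $\Theta(d^2)$ independent products $xyz$. Each product doubles the number of solutions.

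**From degree to cost (Sections 4 and 5).** A round multiplies degrees by $\Delta^{O(1)}$, which gives Theorem 1.2. For Theorem 1.3 we use a smaller family whose $2^{\Omega(d)}$ solutions can all be made rational. A fast algorithm would then give a small circuit with exponentially many integer roots.

**Routing through a matrix (Section 6).** A linear equation supported on one row or one column of an unknown matrix is a rank-one constraint. A sparse system of size $N$ can be laid out with such equations on a grid of side $O(\sqrt N)$.

### 1.3 Related work

**Exact ellipsoid predicates.** Deciding the side of a wall is the violation test in combinatorial algorithms for enclosing ellipsoids [Wel91]. Gärtner and Schönherr [GS98] implement it with rational arithmetic for planar ellipses. We know of no earlier determination of the growth of its degree with the dimension.

**Algebraic degrees.** Our optimality equations are the likelihood equations of a linear concentration model [SU10]. Their solutions have been counted for generic subspaces of symmetric matrices [MMW21], as have those of generic semidefinite programs [NRS10]. These counts do not give lower bounds here. Our subspaces are spanned by rank-one matrices, while a generic subspace of dimension at most $D-d$ contains none.

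**Real computation.** Bounding parallel time by the degree of a boundary is a classical method [Cuc92]. Section 5 follows the generic-path argument of Shub and Smale [SS95]. Our contribution is the geometry to which these methods are applied. For comparison, a recent preprint announces a strongly polynomial algorithm for linear programming [SP26].

**Fine-grained hardness.** Section 6 is in the spirit of the reductions in [KZ17, DKZ22], and its edge-colouring step is the usual routing argument for Clos networks. Conjugate gradients solve a system with $N$ nonzeros in $O(N^2)$ arithmetic operations. Kelner [Kel26] nearly matches this in bit operations under polynomial conditioning. We know of no truly subquadratic algorithm.

## 2 Preliminaries

**Notation.** For weights $w$, write
$$M_A(w)=\sum_iw_ia_ia_i^\top,\qquad v_i(A,w)=a_i^\top M_A(w)^{-1}a_i .$$
We use the same formulas, without conjugation, for complex data. With $Q=M_A(w)^{-1}$ we have $\partial v_i/\partial w_j=-(a_i^\top Qa_j)^2$. The matrices $a_ia_i^\top$ are the *tensors* of the rows. We fix $2\le\omega<2.38$ such that $d\times d$ inversion costs $O(d^\omega)$.

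*John weights* maximize $\det M_A(w)$ over $w\ge0$ with $\sum_i w_i=d$. Dividing by $d$ gives an optimal design $p^\star$. By the Kiefer–Wolfowitz theorem [KW60], John weights are characterized by
$$w\ge0,\qquad v_i(A,w)\le1\text{ for all }i,\qquad v_i(A,w)=1\text{ if }w_i>0. \tag{2.1}$$
They all satisfy $M_A(w)^{-1}=Q^\star$. As in [LYJ+26], $A$ is *nondegenerate* if its contact tensors are linearly independent and every contact has positive weight. We call $A$ *full* if, in addition, every row is a contact.

We will often rescale rows. If $b_i=v_i(U,w)\ne0$ for all $i$, then the rows and weights
$$a_i=u_i/\sqrt{b_i},\qquad w_i'=b_iw_i \tag{2.2}$$
satisfy $M_A(w')=M_U(w)$ and $v_i(A,w')=1$.

### 2.1 Walls

At a full matrix, the Jacobian of the equations $v_i=1$ with respect to $w$ is negative definite. By the implicit function theorem, the full $m\times d$ matrices form an open set on which $Q^\star$ is real analytic.

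**Definition 2.1 (Wall and tie).** Let $A$ have rows $a_0,\dots,a_m$, where $A'=(a_1,\dots,a_m)$ is full. Put $\psi(A)=a_0^\top Q^\star(A')a_0$. The *wall* $\mathcal W_{d,m}$ is the real-analytic hypersurface $\{\psi=1\}$. A *tie* is a point of the wall whose $m+1$ tensors are independent.

Ties form an open subset of the wall, and they exist whenever $d\le m<D$. To construct one, take $m+1$ distinct vectors among the $e_a$ and $e_a+e_b$ with $a<b$, including all the $e_a$ among the last $m$. Apply (2.2) with weights $(0,1,\dots,1)$.

**Lemma 2.2 (The two sides).** *Every $A$ sufficiently near a tie with $\psi(A)\ne1$ is nondegenerate. Its contact set is $\{1,\dots,m\}$ if $\psi(A)<1$, and $\{0,\dots,m\}$ if $\psi(A)>1$.*

*Proof.* The tensors remain independent. If $\psi<1$, the John weights of $A'$ together with $w_0=0$ satisfy (2.1).

In general, independence makes the John weights unique. As unique maximizers of a continuous function over a compact set, they depend continuously on $A$. Hence $w_1,\dots,w_m>0$ near the tie. If $w_0=0$, these are the John weights of $A'$, and (2.1) gives $\psi\le1$. So $\psi>1$ forces $w_0>0$. ∎

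### 2.2 The cost model and external results

**Definition 2.3 (Algorithm of order $\Delta$).** Let $\Delta\ge2$ be an integer. The algorithm keeps a finite list $z$ of reals, initially the entries of $A$. In each round it does one of the following.

- **(a)** It chooses finitely many real polynomials $P_0,P_1,\dots$ of degree at most $\Delta$ and appends the values $P_j(z)/P_0(z)$.
- **(b)** It chooses an index $j$ and a monic univariate polynomial of degree at most $\Delta$ with coefficients in the list. It appends the $j$-th smallest distinct real root.

It fails if the requested value does not exist. Its choices and its output are arbitrary functions of the signs of the list entries. A randomized algorithm also depends measurably on a seed independent of $A$.

By Cramer's rule, a leverage-score query has degree at most $3d$, and solving an $\ell\times\ell$ linear system has degree $\ell$. Sorting needs only the signs of differences. Thus a multiplicative, Frank–Wolfe, FISTA or facial Newton iteration takes $O(1)$ rounds of order $\operatorname{poly}(n,d)$. This includes all the Hessian probes of a Newton iteration.

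**Theorem 2.4 (Quantifier elimination [BPR96]).** *Let $\Phi(x,y)$ be a Boolean combination of sign conditions on polynomials of degree at most $4$. Then $\{x:\exists y\in\mathbb R^\ell\ \Phi(x,y)\}$ is described by the signs of finitely many polynomials of degree $2^{O(\ell)}$. The implied constant is absolute.*

**Conjecture 2.5 ($\tau$-conjecture [SS95]).** *There is a constant $c$ such that any nonzero polynomial computed from $1$ and $Z$ by $T$ operations $+,-,\times$ has at most $(1+T)^c$ distinct integer roots.*

## 3 The degree of a wall

This section proves Theorem 1.1. Throughout, $d<m<D$. A *solution* for a complex $m\times d$ matrix $A'$ is a vector $w\in\mathbb C^m$ such that $M_{A'}(w)$ is invertible and all $v_i(A',w)=1$. Its *matrix* is $Q=M_{A'}(w)^{-1}$. The solution is *regular* if $\big((a_i^\top Qa_j)^2\big)_{i,j}$ is nonsingular.

### 3.1 A real piece of the wall sees every complex solution

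**Lemma 3.1 (Continuation).** *Suppose a polynomial $P$ vanishes on a nonempty open subset of $\mathcal W_{d,m}$. Then $P(a_0,A')=0$ for all complex $a_0,A'$ such that $A'$ has a solution whose matrix satisfies $a_0^\top Qa_0=1$.*

*Proof.* For $U\in\mathbb C^{(m+1)\times d}$ and $w\in\mathbb C^m$, set $w_0=0$ and $b_i=v_i(U,w)$ for $0\le i\le m$. Let $\mathcal U$ be the set where $M_U(w)$ is invertible and all $b_i\ne0$. It is the complement of a complex hypersurface, so it is connected. Consider its covering manifold
$$\widetilde{\mathcal U}=\{(U,w,s):\ (U,w)\in\mathcal U,\ s_i^2b_i=1\text{ for }0\le i\le m\}.$$

*The cover is connected.* The abelian group of sign changes of $s$ acts transitively on its components. It therefore suffices to show, for each $i$, that changing the sign of $s_i$ preserves some component.

Set $w_0=w_i=0$ and all other weights to $1$. Choose the rows $u_j$ with $j\ne i$ real and nonzero, so that those of weight $1$ span $\mathbb R^d$. This is possible because $m>d$. Then $Q=M_U(w)^{-1}\succ0$, and neither $Q$ nor any $b_j$ with $j\ne i$ depends on $u_i$.

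Take real $Q$-orthonormal vectors $e,e'$ and put $u_i=e+ze'$. Then $b_i=1+z^2$. A small loop of $z$ around $\sqrt{-1}$ changes the sign of $s_i$ alone, as required.

*Continuation.* The function $F=P(s_0u_0,\dots,s_mu_m)$ is holomorphic on $\widetilde{\mathcal U}$. Take $A$ in the given open subset of the wall, with John weights $\bar w$. Near $(A,\bar w,\mathbf 1)$, the pair $(U,w)$ is a coordinate chart.

By (2.1) and (2.2), every real point of this chart close to $(A,\bar w)$ gives a point of that same subset of the wall. Thus $F$ vanishes on a real open set of the chart, and by connectedness it vanishes everywhere. Every triple $(a_0,A',w)$ in the statement gives a point of $\widetilde{\mathcal U}$ with $s=\mathbf 1$. ∎

### 3.2 An instance with many solutions

**Lemma 3.2.** *If $k\ge18$, some complex $m\times d$ matrix has $2^q$ regular solutions with distinct matrices, where $q>k/216$.*

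*Proof.* Let $r=2g+1$ be the largest odd integer with $18r^2\le k$. Then $k<18(r+2)^2\le162r^2$. Also $k<d^2/4$, which gives $d\ge6r+2$.

*Step 1: Strassen's triangles.* Let $V_1,V_2,V_3$ be disjoint copies of $\{-g,\dots,g\}$. Call $(i,j,l)\in V_1\times V_2\times V_3$ a *chosen triangle* if $i+j+l=0$. The number of chosen triangles is
$$q=3g^2+3g+1>\tfrac34r^2>k/216.$$
Orient each one as $i\to j\to l\to i$. Two vertices determine the third, so the resulting $3q$ arcs are distinct. Give them the weights
$$\lambda_{i\to j}=i^2+2ij,\qquad \lambda_{j\to l}=j^2+2jl,\qquad \lambda_{l\to i}=l^2+2li .$$
Each weight has absolute value at most $3g^2$. Any directed triangle formed by these arcs has total weight $(i+j+l)^2$, which vanishes exactly for the chosen triangles.

*Step 2: a determinant with $2^q$ critical points.* Let $R=12g^2+1$. For each arc $e=(\alpha\to\beta)$, introduce a variable $x_e$ and set
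$$E_{\alpha\beta}=t^{R+\lambda_e}x_e,\qquad E_{\beta\alpha}=t^{2R-\lambda_e}.$$
All other entries of the $3r\times3r$ matrix $E$ are zero. For bounded $x$ and small $t$,
$$\log\det(I+E)=-\tfrac12\operatorname{Tr}E^2+\tfrac13\operatorname{Tr}E^3+O\big(t^{4(R-3g^2)}\big),$$
and $4(R-3g^2)=3R+1$.

The first term is $-t^{3R}\sum_ex_e$. A closed walk of length three uses only forward arcs or only reversed arcs. A forward triangle carries the power $t^{3R+(i+j+l)^2}$. A reversed triangle has exponent at least $6R-9g^2>3R$. Therefore $t^{-3R}\log\det(I+E)$ extends analytically to $t=0$, where it equals
$$\sum_{\text{chosen triangles}}(xyz-x-y-z).$$
Here $x,y,z$ are the three variables of the triangle.

Each summand has the critical points $\pm(1,1,1)$, with Hessian determinant $\pm2$. The summands share no variables. By the implicit function theorem, for small $t>0$ the function $x\mapsto\log\det(I+E)$ has $2^q$ distinct critical points with nonsingular Hessian. They stay bounded as $t\to0$.

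*Step 3: a symmetric matrix with $D-m$ free cells.* Set
$$Q_c=\begin{pmatrix}0&I+E\\(I+E)^\top&0\end{pmatrix},\qquad Q=Q_c\oplus I_{d-6r}.$$
The two halves of the core $Q_c$ are indexed by the vertices $\alpha$ and their copies $\alpha'$. A *cell* is an unordered off-diagonal position. Within the core, declare free the $3q$ cells that contain a variable. We need $D-m$ free cells and $m-d$ fixed cells in all. The core has fewer than $18r^2\le k$ cells, so it exceeds neither quota.

Choose the remaining free cells outside the core, as follows. Cells joining an outer index $c$ to the core are freed in pairs $\{\alpha,c\},\{\alpha',c\}$. Cells joining two outer indices are freed singly. There is at least one cell of the second kind, so every required total can be reached.

Let $\mathcal T$ be the space of symmetric matrices supported on the free cells. Our $2^q$ matrices $Q$ lie in one translate of $\mathcal T$. Each is a critical point of $\log|\det|$ on that translate. For core cells this is Step 2, and on the other free cells $Q^{-1}$ vanishes.

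In a direction $Y=\left(\begin{smallmatrix}Y_c&C\\C^\top&Y_o\end{smallmatrix}\right)\in\mathcal T$, the negative of the Hessian is
$$\operatorname{Tr}\big((Q^{-1}Y)^2\big)=\operatorname{Tr}\big((Q_c^{-1}Y_c)^2\big)+2\operatorname{Tr}(C^\top Q_c^{-1}C)+\operatorname{Tr}(Y_o^2).$$
The first form is nonsingular by Step 2, and the third is positive definite. Each column of $C$ ranges over vectors supported on a union of pairs $\{\alpha,\alpha'\}$. Since $Q_c^{-1}\to\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$, the second form is nonsingular for small $t$. So the Hessian is nonsingular on $\mathcal T$.

*Step 4: from cells to rows.* Let $U$ have the $m$ rows $e_a$ for $a\in[d]$ and $e_a+e_b$ for each fixed cell $\{a,b\}$. Their tensors form a basis of $\mathcal T^\perp$. The numbers $b_i=u_i^\top Qu_i$ are the same for all our critical points. Criticality says $Q^{-1}\in\mathcal T^\perp$, so $Q^{-1}=M_U(w)$ for some $w$ with $v(U,w)=b$.

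Suppose $\xi$ lies in the kernel of $\big((u_i^\top Qu_j)^2\big)_{i,j}$. Then $Y=QM_U(\xi)Q$ lies in $\mathcal T$, and $Q^{-1}YQ^{-1}$ lies in $\mathcal T^\perp$. So $Y$ is in the kernel of the Hessian from Step 3. Hence $Y=0$ and $\xi=0$.

All $2^q$ vectors $w$ therefore persist under a small change of $b$. Make every $b_i$ nonzero by such a change, and apply (2.2). ∎

### 3.3 The degree bounds

**Lemma 3.3.** *For all $n$ and $d$, the contact set of a rank-$d$ matrix is determined by the signs of finitely many polynomials of degree $2^{O(d^2)}$ in its entries.*

*Proof.* By (2.1) and Carathéodory's theorem for cones, $i\in S^\star$ exactly when the following holds for some $J\subseteq[n]$ with $|J|\le D$. There exist $w\ge0$ supported on $J$ and a symmetric $Q$ such that
$$QM_A(w)=I,\qquad a_j^\top Qa_j\le1\ \ (j\in[n]),\qquad a_j^\top Qa_j=1\ \ (j\in J\cup\{i\}).$$
For each $i$ and $J$, this formula has at most $2D$ quantified variables and degree at most $4$. Apply Theorem 2.4. ∎

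**Theorem 3.4 (Wall degree).** *Let $k\ge18$. A nonzero polynomial that vanishes on a nonempty open subset of $\mathcal W_{d,m}$ has degree at least $2^{k/216}$. Some nonzero polynomial of degree $2^{O(d^2)}$ vanishes on all of $\mathcal W_{d,m}$.*

*Proof.* Let $P$ be as in the first claim. The regular solutions of Lemma 3.2 persist on an open set of complex matrices $A'$, with distinct matrices $Q_1,\dots,Q_{2^q}$. Choose $A'$ in this set with $P(\cdot,A')\not\equiv0$. Then choose $a_0$ so that $P(a_0,A')\neq0$ and the numbers $a_0^\top Q_ja_0$ are distinct and nonzero. This excludes only finitely many hypersurfaces.

By Lemma 3.1, the nonzero polynomial $s\mapsto P(sa_0,A')$ vanishes at all $2^{q+1}$ points $\pm(a_0^\top Q_ja_0)^{-1/2}$. This proves the lower bound.

For the upper bound, take the nonzero polynomials of Lemma 3.3 with $n=m+1$. If none vanished on an open piece of the wall, there would be a tie at which none vanishes. The contact set would be constant near that tie, contradicting Lemma 2.2. So one of them vanishes on an open piece, and by Lemma 3.1 on the whole wall. ∎

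**Remark 3.5.** The equations in Step 4 are the likelihood equations of the Gaussian graphical model whose edges are the fixed cells. Using only the core gives graphs on $d=6r$ vertices, for odd $r$, with maximum likelihood degree at least $2^{d^2/48}$.

## 4 The round complexity of identification

We now convert the degree of the wall into an identification cost.

**Lemma 4.1 (Few rounds give low-degree boundaries).** *Stop a deterministic algorithm of order $\Delta$ after $T$ rounds. There are finitely many nonzero polynomials of degree at most $(\Delta+1)^{2T+2}$ such that the outcome is constant near every input at which none of them vanishes.*

*Proof.* Put $\Lambda=\Delta+1$. Branching is finite, so there are finitely many possible instruction sequences. Fix one.

*Removing divisions.* Store the list as ratios $Z_i/Z_0$, starting with $Z_0=1$. In a round of type (a), let $P_j^h$ be the degree-$\Delta$ homogenization of $P_j$. Multiply all old $Z_i$, including $Z_0$, by $P_0^h(Z)$, and append the values $Z_0P_j^h(Z)$. This update has degree $\Lambda$.

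In a round of type (b), suppose the polynomial is $y^e+\sum_{j=1}^e(C_j/Z_0)y^{e-j}$. Append $Y=Z_0y$, which is a root of
$$\pi(Y)=Y^e+\sum_{j=1}^eC_jZ_0^{j-1}Y^{e-j}.$$
Call a quantity *monitored* if it is some $Z_i$ at some time, or a minor of the Sylvester matrix of $\pi$ and $\pi'$ in some round.

*A polynomial for each monitored quantity.* For complex $A$, follow the fixed instructions with every choice of complex roots, counted with multiplicity. This gives at most $\Delta^T$ formal runs.

After $t$ rounds, each $Z_i$ is $O\big((1+\|A\|)^{\Lambda^t}\big)$ in every run. For rounds of type (b), this follows from the root bound $|Y|\le2\max_j|C_jZ_0^{j-1}|^{1/j}$. The Sylvester minors have degree at most $2\Delta^2$ in $Z$. So every monitored quantity $\mu$ is $O\big((1+\|A\|)^{\Lambda^{T+2}}\big)$.

Form the product
$$\chi(A,X)=\prod_{\text{formal runs}}(X-\mu).$$
Its coefficients are real polynomials in $A$. To see this, eliminate the roots from last to first using symmetric functions. By the growth bound, these coefficients have degree at most $\Lambda^{2T+2}$. Write $\chi=X^j\chi_1$ with $R_\mu(A):=\chi_1(A,0)\not\equiv0$. Our family consists of all the $R_\mu$, over all instruction sequences.

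*Local constancy.* Let none of these polynomials vanish at $A$. Suppose inductively that, near $A$, the first $t$ instructions are constant and the $Z_i$ are continuous.

Consider a monitored quantity $\mu$ that is continuous near $A$. If $\mu(A)\ne0$, its sign is locally constant. If $\mu(A)=0$, then $\chi_1(\cdot,\mu(\cdot))\ne0$ nearby, and $\chi(\cdot,\mu(\cdot))=0$ forces $\mu=0$ nearby. Thus all current signs are locally constant, and so is the next instruction.

A round of type (a) preserves continuity, and it fails exactly when the new $Z_0$ is zero. In a round of type (b), the Sylvester matrix has locally constant rank. Hence $\pi$ has a locally constant number of distinct complex roots, and these move continuously without splitting. By conjugation symmetry, real roots stay real. The requested root is therefore either absent throughout a neighbourhood or continuous there. ∎

**Theorem 4.2 (Round complexity).**

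1. *Let $k\ge18$, and let $\mathcal N$ be any neighbourhood of any tie in $\mathcal W_{d,m}$. Suppose a randomized algorithm of order $\Delta$ outputs $S^\star$ within $T$ rounds, with probability at least $2/3$, on every nondegenerate $A\in\mathcal N$. Then*
$$T\ge\frac{k}{432\log_2(\Delta+1)}-1.$$
2. *For all $n,d,\Delta$, a deterministic algorithm of order $\Delta$ finds $S^\star$ for every rank-$d$ matrix in $O(1+d^2/\log\Delta)$ rounds.*

*Proof.* (1) Suppose the bound fails, so that $(\Delta+1)^{2T+2}<2^{k/216}$. Draw $A$ from normalized surface measure on a small compact piece of the wall around the tie. Let $A^{\pm\eta}$ be $A$ with row $a_0$ multiplied by $1\pm\eta$.

For small $\eta$, both matrices lie in $\mathcal N$. By Lemma 2.2 they are nondegenerate and have different contact sets. Run the algorithm on both with the same seed. Both answers are correct with probability at least $1/3$, and in that case they differ.

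Now fix the seed. By Theorem 3.4, none of the polynomials from Lemma 4.1 vanishes on an open piece of the wall. They are real analytic on the wall, so their zero sets have surface measure zero. For almost every $A$, the two outcomes therefore agree once $\eta$ is small enough. By dominated convergence over $A$ and the seed, the probability of different outcomes tends to $0$ as $\eta\to0$. This is a contradiction.

(2) In round $t$, compute all monomials of degree at most $\Delta^t$ in the entries of $A$. After $O(1+d^2/\log\Delta)$ rounds, one more linear round evaluates all the polynomials of Lemma 3.3. Their signs determine $S^\star$. ∎

## 5 The operation count of identification

This section proves Theorem 1.3. We use a three-dimensional block whose two conjugate solutions have a rational parametrization.

**Lemma 5.1.** *For $x$ near $1$, the matrix with rows $(1,1,-x)$, $(-1,1,-x)$, $(0,1,0)$, $(0,0,1)$ is full. It has*
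$$Q^\star=(\theta)\oplus\begin{pmatrix}1&\zeta\\\zeta&1\end{pmatrix},\qquad\theta=x(2\zeta-x),$$
*where $\zeta$ is the positive root of $3\zeta^2-x\zeta-1=0$.*

*Proof.* All four rows satisfy $a^\top Q^\star a=1$, and their tensors are independent. Give them the weights
$$\frac1{2\theta},\qquad\frac1{2\theta},\qquad\frac{1-\zeta/x}{1-\zeta^2},\qquad\frac{1-x\zeta}{1-\zeta^2}.$$
The equation for $\zeta$ says that $x/\theta=\zeta/(1-\zeta^2)$. Substituting this gives $M(w)=(Q^\star)^{-1}$. At $x=1$ we have $\zeta=(1+\sqrt{13})/6\in(\frac12,1)$, so the weights are positive nearby. Now apply (2.1). ∎

**Theorem 5.2.** *Let $d\ge6$. Suppose a deterministic algorithm uses the constants $0,1$ and at most $T$ operations $+,-,\times,\div,<$, and finds $S^\star$ for every nondegenerate rational matrix with $d$ columns and at most $2d$ rows. Then some nonzero polynomial with at least $2^{\lfloor d/3\rfloor}$ integer roots is computed from $1$ and $Z$ by $O(d(T+d))$ ring operations. Under Conjecture 2.5, $T=2^{\Omega(d)}$.*

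*Proof.* Put $q=\lfloor d/3\rfloor$. Let $A'$ be the direct sum of $q$ blocks from Lemma 5.1, with parameters $x_1,\dots,x_q$, and an identity matrix of order $d-3q$. Let $a_0$ equal $(0,1,1)/s$ on each block and zero elsewhere. In this family the wall is
$$s^2=\sum_{j=1}^q(2+2\zeta_j),\qquad x_j=3\zeta_j-1/\zeta_j. \tag{5.1}$$
Restrict $\zeta$ to a small box and take $s>0$. This gives a connected analytic piece. Its points are ties, because only the tensor of $a_0$ has entries between different blocks.

*Step 1: a small circuit vanishes on the wall.* Along each of the finitely many computation paths, store every value as a numerator and a denominator in $\mathbb Z[x,s]$. Include the difference tested by each comparison. These polynomials have circuits of size $O(T+d)$.

Suppose that none of the nonzero ones vanishes identically on our piece. Then they all have constant sign on some ball centred on the piece. All rational inputs in that ball follow the same path, contradicting Lemma 2.2. So some nonzero $F(x,s)$ with a circuit of size $O(T+d)$ vanishes on the piece.

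*Step 2: conjugation.* Run this circuit on pairs, modulo $s^2-Y$, to write $F=F_0(x,s^2)+sF_1(x,s^2)$. The polynomial $H=F_0^2-YF_1^2$ has a circuit of size $O(T+d)$. It is nonzero because $H(x,s^2)=F(x,s)F(x,-s)$. By (5.1),
$$H\Big(x(\zeta),\ \sum_j(2+2\zeta_j)\Big)=0$$
on an open set, and hence as an identity of rational functions.

Replacing $\zeta_j$ by $-1/(3\zeta_j)$ leaves $x_j$ unchanged. So $H(x(\zeta),\cdot)$ vanishes at all the sums
$$\sum_j(2+2\tilde\zeta_j),\qquad \tilde\zeta_j\in\{\zeta_j,\ -1/(3\zeta_j)\}. \tag{5.2}$$

*Step 3: integers.* Let $\Gamma=3\zeta_1\cdots\zeta_q$. Evaluate $H(x(\zeta),Z/\Gamma)$ with numerator–denominator pairs. The denominators are products of $3$ and the $\zeta_j$. The numerator $G\in\mathbb Z[\zeta,Z]$ is nonzero, because the image of $(\zeta,Z)\mapsto(x(\zeta),Z/\Gamma)$ contains an open set. It has a circuit of size $T'=O(T+d)$. Hence its degree is at most $2^{T'}$, and its coefficients are at most $2^{2^{T'}}$ in absolute value.

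Put $B=2^{T'+1}$ and $\zeta_j=2^{B^j}$. Repeated squaring computes these integers in $O(qT')$ operations. The substitution $\zeta_j=\xi^{B^{j-1}}$ keeps the monomials of $G$ distinct. The value $\xi=2^B$ exceeds Cauchy's root bound for each nonzero coefficient of a power of $Z$. So the specialized polynomial $G(\zeta,\cdot)$ is nonzero.

It vanishes at $\Gamma$ times each sum in (5.2), and these products are integers. They are distinct, since each gap $\zeta_j+1/(3\zeta_j)$ exceeds the sum of the previous gaps. This gives $2^q$ integer roots. ∎

The exclusion of roots is essential to this example: with $q$ square roots one can test (5.1) directly.

## 6 The accuracy phase solves sparse linear systems

We turn to the accuracy cost. Let $B\in\mathbb R^{\nu\times\nu}$ have $N$ nonzeros and satisfy $\|B\|,\|B^{-1}\|\le K$, where $K\ge2$. Let $\|h\|\le1$. In this section, $\mathrm{poly}$ denotes $(NK)^{C}$ for an absolute constant $C$ that may change between occurrences.

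We use the following definitions and facts from [LYJ+26, Sections 2 and 4]. Let $f(p)=-\log\det M_A(p)$ and $M^\star=M_A(p^\star)$. Every design $p$ with $M_A(p)\succ0$ satisfies
$$\varrho-\log(1+\varrho)\le f(p)-f(p^\star)\le\max_iv_i(A,p)-d, \tag{6.1}$$
where $\varrho=\|(M^\star)^{-1/2}M_A(p)(M^\star)^{-1/2}-I\|_F$. The design is *$(1+\varepsilon)$-John* if the right side is at most $\varepsilon d$.

For full $A$, let $\mu_\star$ be the least eigenvalue of $\nabla^2f(p^\star)$ on sum-zero vectors. The facial condition number is $\kappa=\|\nabla^2f(p^\star)\|/\mu_\star$. The Newton phase starts from a design with objective gap at most $c_0=\bar r-\log(1+\bar r)$, where $\bar r=\frac12\min\{1,\ p^\star_{\min}\sqrt{\mu_\star}\}$.

**Lemma 6.1 (Grid layout).** *In expected time $O(N)$ one can construct $O(N)$ equations $y_j^\top Xz_j=\eta_j$ in an unknown $\rho\times17\rho$ matrix $X$, with $\rho=O(\sqrt N)$, such that:*

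1. *The vectors $y_j,z_j$ together have at most four nonzeros. Each is at most $K$ in absolute value, and one equals $1$.*
2. *For every $\eta$ there is a solution of norm at most $\mathrm{poly}\cdot\|\eta\|$.*
3. *If $\eta$ equals $h$ on $\nu$ designated output equations and zero elsewhere, every solution has $B^{-1}h$ in $\nu$ designated input cells.*

*Proof.* Compute $x\mapsto Bx$ by binary trees of copies, one multiplication per nonzero, and binary trees of additions. This circuit has $O(N)$ nodes, with in-degree and out-degree at most two. Between any two nodes there is at most one directed path, and its multiplier is $1$ or an entry of $B$.

Give each node its own cell in the first $\rho$ columns. Assign each wire between different rows one of the other $16\rho$ columns, so that wires meeting a common row get different columns. A wire conflicts with fewer than $8\rho$ others. A random column is therefore available with probability at least $1/2$.

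For a wire from row $i$ to row $i'$ in column $c$, one equation copies the source cell to $X_{ic}$. Another copies $X_{ic}$ to $X_{i'c}$. Each gate is now an equation among at most three cells of its own row. Each output equation prescribes one output cell. Every equation lies in a single row or column, which gives (1).

Given the input cells $x$, the non-output equations determine the other used cells in topological order. Each such cell is a combination of entries of $x$ and $\eta$, with coefficients at most $K$ in absolute value. The output cells equal $Bx+R\eta$, where $\|R\|\le\mathrm{poly}$ and $R$ involves only the non-output entries of $\eta$. So the system forces $x=B^{-1}(\eta_{\rm out}-R\eta)$. This proves (3), and setting unused cells to zero proves (2). ∎

**Theorem 6.2 (Hardness after identification).** *With $O(N^{\omega/2})$ expected operations, including square roots, one can construct a matrix $A$ and a design $p^0$ such that:*

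1. *$A$ is full. It has $d=O(\sqrt N)$ columns and $O(N)$ rows, each with at most four nonzeros.*
2. *$\kappa$ and $1/p^\star_{\min}$ are at most $\mathrm{poly}$, and $f(p^0)-f(p^\star)\le c_0$.*
3. *For $\delta\in(0,1)$, any $(1+\varepsilon)$-John design with $\varepsilon\le\delta^2/\mathrm{poly}$ yields $x$ with $\|x-B^{-1}h\|\le\delta$, in $O(N^{\omega/2})$ further operations.*

*Proof.* *The rows.* Split $\mathbb R^d=\mathbb R^\rho\oplus\mathbb R^{17\rho}$. Let $U$ have three kinds of rows: all $e_a$; all $e_a+e_b$ with $a<b$ in the same part; and the vectors $(y_j,z_j)$ from Lemma 6.1.

For a symmetric matrix $Z$, the values $u^\top Zu$ on the first two kinds determine its diagonal blocks. The third kind then determines the values $2y_j^\top Z_{12}z_j$. By Lemma 6.1(2), the map $Z\mapsto(u_i^\top Zu_i)_i$ has a right inverse of norm at most $\mathrm{poly}$. Equivalently,
$$\|M_U(\xi)\|_F\ge\|\xi\|/\mathrm{poly}\quad\text{for all }\xi. \tag{6.2}$$

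*The optimum.* Write $V(w)=v(U,w)$ and $H(w)=-\nabla V(w)$. For $\|w-\mathbf 1\|_\infty\le\frac12$ we have $\frac12I\preceq M_U(w)\preceq\mathrm{poly}\cdot I$ and
$$\xi^\top H(w)\xi=\|M_U(w)^{-1/2}M_U(\xi)M_U(w)^{-1/2}\|_F^2.$$
On this box, $H$ is therefore $\mathrm{poly}$-Lipschitz, and by (6.2) its eigenvalues lie in $[1/\mathrm{poly},\mathrm{poly}]$. Also $1/\mathrm{poly}\le V_i(\mathbf 1)\le1$.

Let $\hat h$ equal $h$ on the output rows and zero elsewhere. Put $b=V(\mathbf 1)+2t\hat h$, where $0<t\le1/\mathrm{poly}$. The map
$$w\mapsto w+H(\mathbf 1)^{-1}(V(w)-b)$$
is a $\frac12$-contraction on a ball of radius $1/\mathrm{poly}$ about $\mathbf 1$. It moves the centre by at most $t\cdot\mathrm{poly}$. So for $t$ small enough, there is a $w^\star$ in the box with $V(w^\star)=b$.

Define $a_i=u_i/\sqrt{b_i}$. By (2.1), (2.2) and (6.2), the matrix $A$ is full, with
$$Q^\star=M_U(w^\star)^{-1},\qquad p_i^\star=\frac{b_iw_i^\star}d,\qquad\nabla^2f(p^\star)_{ij}=\frac{d^2H(w^\star)_{ij}}{b_ib_j}.$$
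Hence $\kappa$, $1/p^\star_{\min}$ and $1/c_0$ are at most $\mathrm{poly}$, uniformly in $t$.

*The warm start.* Put $p^0=b/\sum_jb_j$. Since $\sum_jV_j(\mathbf 1)=d$,
$$v_i(A,p^0)=\Big(\sum_jb_j\Big)\frac{V_i(\mathbf 1)}{b_i}\le d+t\cdot\mathrm{poly}.$$
Fix $t=1/\mathrm{poly}$ small enough that (6.1) gives (2). The construction needs only one inversion, namely $Q_0=M_U(\mathbf 1)^{-1}$, and $O(N)$ other operations.

*Decoding.* The matrix $Z=(Q^\star-Q_0)/t$ satisfies $u_i^\top Zu_i=2\hat h_i$. Its diagonal blocks therefore vanish. By Lemma 6.1(3), the input cells of $Z_{12}$ hold $B^{-1}h$ exactly.

For a $(1+\varepsilon)$-John design $p$ with $\varepsilon d\le1/16$, (6.1) gives $\varrho\le2\sqrt{\varepsilon d}\le\frac12$. Thus
$$\|(dM_A(p))^{-1}-Q^\star\|_F\le2\varrho\|Q^\star\|\le8\sqrt{\varepsilon d}.$$
The input cells of $\big((dM_A(p))^{-1}-Q_0\big)/t$ have error at most $8\sqrt{\varepsilon d}/t$. This proves (3). ∎

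**Corollary 6.3.** *Let $\alpha\ge\omega$. Suppose the accuracy phase on full matrices with four nonzeros per row takes $d^\alpha\operatorname{polylog}(\kappa/(p^\star_{\min}\varepsilon))$ operations. Then $Bx=h$ can be solved to error $\delta$ in $N^{\alpha/2}\operatorname{polylog}(NK/\delta)$ expected operations.*

A leverage-score query on these instances costs $O(d^\omega)$. Consider an accuracy phase whose iterations each cost that much. Any iteration bound of $d^{4-\omega-\Omega(1)}$ times the polylogarithm above would make sparse linear systems truly subquadratic. The threshold $d^{4-\omega}$ exceeds $d^{1.6}$. As $\omega\to2$, it tends to the factor $d^2$ in the query bound of [LYJ+26].

## 7 Discussion and open problems

**Where the problem now stands.** The factor $d^2$ enters [LYJ+26] as a bound on the number of contacts. Our results show that it reflects real difficulty in both phases. For identification, $d^2$ is the order of the logarithm of the wall's degree, and this determines the condition-free round complexity. For accuracy, it is the size of the sparse linear systems that the facial problem can encode. Two gaps remain.

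**Open Problem 7.1 (Many roots).** Does Theorem 4.2 survive when a round may take polynomially many square roots? Such a round can create degree $2^{\operatorname{poly}(d)}$, so a proof would need a finer invariant of the wall.

**Open Problem 7.2 (The exponent in the operation count).** Can the bound of Theorem 5.2 be raised to $2^{\Omega(d^2)}$? Lemma 3.2 supplies enough solutions, but our use of the $\tau$-conjecture needs them to be rational.
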